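# A Short Unified Proof of Optimal Error Feedback for Quantized Filtering over Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Liu, Lou, Vlaski and Al-Naffouri found the optimal diagonal error feedback, and the noise reduction it achieves, for five kinds of quantized graph filters. This paper proves all five formulas by one elementary argument. The responses to individual scalar rounding errors are orthogonal, and each contains a single feedback coefficient, so the optimum is read off a sum of squares. Recursive filters need no second noise calculation, because their error at any finite time is a special case of the finite impulse response formula. One telescoping inequality gives convergence for both random graphs and asynchronous updates. The proof is self-contained and also covers unequal update probabilities and link failures combined with asynchrony.

## I. Introduction

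A distributed graph filter computes its output through repeated exchanges between neighboring nodes. When the messages are quantized, each rounding error travels through all later exchanges. Links may also fail [3], and nodes may update at random times [4]. A node knows its own rounding error and can subtract a multiple of it from its next state. The question is which multiple minimizes the noise at the output of the whole network.

The main result of Zheng et al. [1] answers this in closed form. It is stated as five theorems, which cover finite and infinite impulse response (FIR and IIR) filters on fixed graphs, both types on random graphs, and IIR filters with asynchronous updates. Here we derive all five from one calculation, together with the noise formulas and convergence statements on which they rest.

### A. Related Works

*1) Error Feedback for Graph Filters:* The closest works are [1] and its conference version [2], which treats four of the cases for symmetric shifts and real coefficients. They contain the only earlier proofs we know. For each filter they expand an output covariance, rearrange its trace, and set a gradient to zero. The models, the closed forms, and the splitting of the FIR error by time step are theirs.

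*2) Error Feedback for Digital Filters:* Feedback of rounding errors is classical [5], [6]. Hinamoto, Ohnishi and Lu [7] optimized diagonal feedback for deterministic state-space filters using the observability Gramian. Our minimization is the same kind of least-squares step.

*3) Random Linear Recursions:* Measuring noise gain by impulse response energy is standard, also for systems with i.i.d. coefficients [8], as is the second-moment map of Section IV [9]. Mean-square convergence of asynchronous graph filters was established in [4]. We borrow the weighting by inverse update probabilities from Iutzeler, Bianchi, Ciblat and Hachem [10, proof of Theorem 2]. The unweighted form of our identity (13) appears in the proof of [1, Lemma 2].

### B. Paper Contributions

The final scalar minimization in [1] is already short. Most of the work there precedes it, and that is the part we simplify.

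1. **One noise calculation replaces five.** Following scalar errors removes the output covariance matrices and the trace rearrangements. The IIR formulas follow from the FIR formula by choosing the taps $(0,\dots,0,1)$.
2. **One inequality replaces two convergence proofs.** It handles random links and asynchronous nodes together, without equal update probabilities.
3. **Every case is proved in full.** The argument in [1] uses 25 displayed equations in its appendix and leaves Proposition 5 and Theorems 2–5 to analogy. Our appendix uses four displays and omits no case. It also settles vanishing denominators and gives the exact cost of any suboptimal feedback.

### C. Organization and Notation

Section II writes the five filters as one recursion. Sections III and IV treat finite and infinite horizons, Section V gives an example, and Section VI concludes. All proofs are in the Appendix, and none uses a result from the references.

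We write $e_i$ for the $i$th standard basis vector, $(\cdot)^*$ for the conjugate, $(\cdot)^{\mathrm H}$ for the conjugate transpose, and $\rho(\cdot)$ for the spectral radius. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The positive semidefinite order is $\preceq$, and $\|v\|_G^2=v^{\mathrm H}Gv$ for $G\succeq0$. Empty products equal $I$.

## II. State-Space Recursion of the Quantization Error

### A. One Recursion for Five Filters

Consider $N$ nodes. At step $t$, a diagonal $0/1$ matrix $P_t$ marks the active nodes, and the others keep their states. The active nodes combine the quantized states using a matrix $M_t\in\mathbb C^{N\times N}$ and subtract their entries of $D_tn_t$. Here $n_t$ is the vector of rounding errors and $D_t$ is a deterministic diagonal feedback matrix. The difference $w_t$ between the quantized and unquantized states obeys

$$
w_t=A_tw_{t-1}+P_t(M_t-D_t)n_t,\qquad A_t=I-P_t+P_tM_t,\qquad w_0=0. \tag{1}
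$$

Let $S$ be the real graph shift operator, $S_t$ its random realizations, and $\psi_k\in\mathbb C$ the coefficient of IIR branch $k$. The error models of [1] are the following instances of (1). Our $D_t,n_t$ are indexed by $t-1$ there.

| Result in [1] | Filter | $M_t$ | $P_t$ | Stability hypothesis |
|---|---|---|---|---|
| Theorem 1 | FIR, fixed graph | $S$ | $I$ | none |
| Theorem 2 | IIR, fixed graph | $\psi_kS$ | $I$ | $\rho(\psi_kS)<1$ |
| Theorem 3 | FIR, random graph | $S_{t-1}$ | $I$ | none |
| Theorem 4 | IIR, random graph | $\psi_kS_{t-1}$ | $I$ | $\Vert\psi_kS_t\Vert\le\rho(\psi_kS)<1$ |
| Theorem 5 | IIR, asynchronous | $\psi_kS$ | random, mean $pI$ | $\Vert\psi_kS\Vert<1$, $p>0$ |

### B. Quantization Model

**Assumption 1** (White noise and independent steps). *The matrices $M_t$ are distributed as a bounded random matrix $M$, and the masks $P_t$ as a mask $P$ with $\overline P=\mathbb E[P]\succ0$. All these matrices are mutually independent. The scalar errors $[n_t]_i$ have mean zero and variance $\sigma^2>0$, are pairwise uncorrelated, and are jointly independent of the matrices.*

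These are the conditions under which [1] works, although it invokes some of the independence and stationarity only in its proofs. Entries within one $M_t$ or one $P_t$ may be dependent, and no symmetry is required. We write $\overline M=\mathbb E[M]$ and $A=I-P+PM$.

All noise powers will be values of one function. For a deterministic $G\succeq0$ and $D=\mathrm{diag}(d_1,\dots,d_N)$, put

$$
J(G,D)=\sum_{i=1}^N\mathbb E\|Me_i-d_ie_i\|_G^2 . \tag{2}
$$

This function is linear in $G$, and its $i$th term involves only $d_i$. In the trace notation of [1], it equals $\mathbb E\,\mathrm{tr}\big((M-D)^{\mathrm H}G(M-D)\big)$.

## III. Noise Analysis and Optimal Feedback for FIR Filtering

A filter with taps $\phi_0,\dots,\phi_T$ has output error $y=\sum_{t=1}^T\phi_tw_t$. A vector injected at step $t$ reaches the output through the matrix $H_t$, whose mean Gram matrix is $G_t$:

$$
H_t=\sum_{\tau=t}^T\phi_\tau A_\tau\cdots A_{t+1}P_t,\qquad G_t=\mathbb E[H_t^{\mathrm H}H_t]. \tag{3}
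$$

Neither matrix depends on the feedback.

**Proposition 1.** *Under Assumption 1, the output noise power per node is*

$$
\zeta=\frac1N\mathbb E\|y\|^2=\frac{\sigma^2}{N}\sum_{t=1}^TJ(G_t,D_t), \tag{4}
$$

*and the $t$th term is the power contributed by $n_t$.*

*Proof.* Deferred to Appendix A.

**Theorem 1** (Optimal feedback over a finite horizon). *Under Assumption 1, the diagonal entries $[D_t]_{ii}=a_{i,t}$ minimize $\zeta$ and reduce it by $R$ relative to zero feedback, where*

$$
a_{i,t}=\frac{[G_t\overline M]_{ii}}{[G_t]_{ii}},\qquad
R=\frac{\sigma^2}{N}\sum_{t=1}^T\sum_{i=1}^N\frac{\big|[G_t\overline M]_{ii}\big|^2}{[G_t]_{ii}}. \tag{5}
$$

*A quotient with zero denominator is read as zero. Any diagonal feedback exceeds the minimum by exactly $\frac{\sigma^2}{N}\sum_{t,i}[G_t]_{ii}\,\big|[D_t]_{ii}-a_{i,t}\big|^2$.*

*Proof.* Deferred to Appendix B.

On a fixed graph, $H_t=\sum_{\tau=t}^T\phi_\tau S^{\tau-t}$ and $\overline M=S$, so (4) and (5) are Proposition 1 and Theorem 1 of [1], where $R$ is written $I(\Theta)$. On a random graph, $H_t=\sum_{\tau=t}^T\phi_\tau S_{\tau-1}\cdots S_t$ and $\overline M=\mathbb E[S_t]$, which gives its Proposition 3 and Theorem 3. In both cases the taps and shifts are real, so the optimal coefficients are real.

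## IV. Noise Analysis and Optimal Feedback for IIR Filtering

An IIR branch uses constant feedback $D_t=D$, and its output error at time $T$ is $w_T$. This is the output of Section III with $\phi_T=1$ and all other taps zero.

Let $\mathcal L(X)=\mathbb E[A^{\mathrm H}XA]$. This map is linear and preserves $\preceq$. If $\Phi$ is a product of $m$ matrices $A_t$ with distinct indices, in any order, then averaging one independent factor at a time gives

$$
\mathbb E[\Phi^{\mathrm H}\Phi]=\mathcal L^m(I). \tag{6}
$$

**Proposition 2.** *Under Assumption 1 with $D_t=D$, for every $T\geq1$,*

$$
\mathbb E\|w_T\|^2=\sigma^2J\big(\mathbb E[PW_TP],D\big),\qquad W_T=\sum_{m=0}^{T-1}\mathcal L^m(I). \tag{7}
$$

*Proof.* Deferred to Appendix C.

**Lemma 1** (Convergence of the Gramian). *Under Assumption 1, suppose that either*

- *(a) $P=I$, and $M$ is deterministic with $\rho(M)<1$; or*
- *(b) $\mathbb E[M^{\mathrm H}M]\preceq cI$ for some $c<1$.*

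*Then $W=\lim_{T\to\infty}W_T$ exists and satisfies $W=I+\mathcal L(W)$.*

*Proof.* Deferred to Appendix D.

The full filter adds $K$ branches, so its error is $y_T=\sum_{k=1}^Kw_T^{(k)}$. A superscript $(k)$ marks the quantities of branch $k$. As in [1], errors in different branches are uncorrelated, and the whole family of errors is independent of all the matrices. The branches may share their graphs and masks.

**Theorem 2** (Optimal feedback in steady state). *Let each branch satisfy Assumption 1 and either (a) or (b), and put $G^{(k)}=\mathbb E[P^{(k)}W^{(k)}P^{(k)}]$. Then*

$$
\zeta_\infty=\lim_{T\to\infty}\frac1N\mathbb E\|y_T\|^2=\sum_{k=1}^K\frac{(\sigma^{(k)})^2}{N}J^{(k)}\big(G^{(k)},D^{(k)}\big). \tag{8}
$$

*The unique minimizing diagonal feedback and the reduction it achieves are*

$$
[D^{(k)}]_{ii}=\frac{[G^{(k)}\overline M^{(k)}]_{ii}}{[G^{(k)}]_{ii}},\qquad
R=\sum_{k=1}^K\frac{(\sigma^{(k)})^2}{N}\sum_{i=1}^N\frac{\big|[G^{(k)}\overline M^{(k)}]_{ii}\big|^2}{[G^{(k)}]_{ii}}. \tag{9}
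$$

*Proof.* Deferred to Appendix E.

By (6), the three series called $\mathbf W_0^{(k)}$, $\mathbf W_\Phi^{(k)}$ and $\mathbf W_{\mathbf P}^{(k)}$ in [1] are all instances of $W^{(k)}$. The remaining results of [1] follow by substitution.

- **Fixed graph.** Condition (a) holds, $G^{(k)}=\mathbf W_0^{(k)}$ and $\overline M^{(k)}=\psi_kS$. This gives its Proposition 2 and Theorem 2.
- **Random graph.** Condition (b) holds with $c=\rho(\psi_kS)^2$. Here $G^{(k)}=\mathbf W_\Phi^{(k)}$ and $\overline M^{(k)}=\psi_k\mathbb E[S_t]$. This gives its Proposition 4, Lemma 1 and Theorem 4.
- **Asynchronous updates.** Condition (b) holds with $c=\|\psi_kS\|^2$. Here $G^{(k)}=\mathbb E[P\mathbf W_{\mathbf P}^{(k)}P]$ and $\overline M^{(k)}=\psi_kS$. This gives its Proposition 5, Lemma 2 and Theorem 5.

The coefficients $\alpha_i^{(k)}$ and $\beta_i^{(k)}$ of [1] are the real and imaginary parts of $[D^{(k)}]_{ii}$. In the first two cases $G^{(k)}$ is real, so $\Re[\psi_k]$ and $\Im[\psi_k]$ factor out as they do there.

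**Remark 1** (Combined sources of randomness). Condition (b) places no further restriction on the mask. Thus (9) also holds when links fail and nodes update asynchronously in the same filter, with arbitrary positive update probabilities.

## V. Worked Example

Take two nodes with $S=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ and one synchronous branch with real $\psi$, $|\psi|<1$. Since $S^2=S$, we have $G=W=I+\frac{\psi^2}{1-\psi^2}S$. Formula (9) gives

$$
D=\frac{\psi}{2-\psi^2}I,\qquad J(G,0)=\frac{\psi^2}{1-\psi^2},\qquad J(G,D)=\frac{\psi^2}{2-\psi^2}. \tag{10}
$$

As a check, for $D=dI$ the two eigenvectors of $S$ contribute the gains $d^2$ and $(\psi-d)^2/(1-\psi^2)$, whose sum has the same minimizer and minimum.

If instead exactly one randomly chosen node is active at each step, then $PWP$ is diagonal. The optimal coefficient becomes $\psi[S]_{ii}=\psi/2$.

## VI. Conclusion

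The five optimal feedback formulas of [1] come from one sum of squares, with one term for each scalar rounding error. The filter type, the link failures and the update schedule enter the optimum only through the weight $G$ and the mean $\overline M$. Stability is needed only to let the horizon tend to infinity.

## References

[1] X. X. Zheng, W. Liu, X. Lou, S. Vlaski, and T. Y. Al-Naffouri, "Quantitative error feedback for quantization noise reduction of filtering over graphs," arXiv:2506.01404, 2025.

[2] X. X. Zheng and T. Al-Naffouri, "Error feedback approach for quantization noise reduction of distributed graph filters," in *Proc. IEEE ICASSP*, 2025, arXiv:2412.05651.

[3] E. Isufi, A. Loukas, A. Simonetto, and G. Leus, "Filtering random graph processes over random time-varying graphs," *IEEE Trans. Signal Process.*, vol. 65, no. 16, pp. 4406–4421, 2017.

[4] O. Teke and P. P. Vaidyanathan, "IIR filtering on graphs with random node-asynchronous updates," *IEEE Trans. Signal Process.*, vol. 68, 2020.

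[5] H. Spang and P. Schultheiss, "Reduction of quantizing noise by use of feedback," *IRE Trans. Commun. Syst.*, vol. 10, no. 4, pp. 373–380, 1962.

[6] P. P. Vaidyanathan, "On error-spectrum shaping in state-space digital filters," *IEEE Trans. Circuits Syst.*, vol. 32, no. 1, pp. 88–92, 1985.

[7] T. Hinamoto, H. Ohnishi, and W.-S. Lu, "Roundoff noise minimization of state-space digital filters using separate and joint error feedback/coordinate transformation optimization," *IEEE Trans. Circuits Syst. I*, vol. 50, no. 1, pp. 23–33, 2003.

[8] Y. Hosoe et al., "$H_2$ performance analysis and synthesis for discrete-time linear systems with dynamics determined by an i.i.d. process," arXiv:2209.03606, 2022.

[9] W. L. De Koning, "Infinite horizon optimal control of linear discrete time systems with stochastic parameters," *Automatica*, vol. 18, 1982.

[10] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem, "Asynchronous distributed optimization using a randomized alternating direction method of multipliers," arXiv:1303.2837, 2013.

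## Appendix: Mathematical Proofs

### A. Proof of Proposition 1

Recursion (1) is linear and starts at zero, so $y$ is the sum of the responses to the scalar errors:

$$
y=\sum_{t,i}[n_t]_i\,u_{t,i},\qquad u_{t,i}=H_t(M_t-D_t)e_i. \tag{11}
$$

The errors are centered, uncorrelated, and independent of the vectors $u_{t,i}$. Hence the terms are orthogonal in mean square, and $\mathbb E\|y\|^2=\sigma^2\sum_{t,i}\mathbb E\|u_{t,i}\|^2$.

The matrix $H_t$ involves only $P_t$ and matrices from later steps, so it is independent of $M_t$. Averaging over $H_t$ first gives $\mathbb E\|u_{t,i}\|^2=\mathbb E\|(M-D_t)e_i\|_{G_t}^2$. Summing yields (4). ∎

### B. Proof of Theorem 1

For any $G\succeq0$, put $g_i=[G]_{ii}$ and $a_i=[G\overline M]_{ii}/g_i$. Then $[G\overline M]_{ii}=g_ia_i$. This also holds when $g_i=0$, since the $i$th row of $G$ then vanishes. Expanding each term of (2) gives

$$
J(G,D)-J(G,0)=\sum_i g_i\big(|d_i|^2-2\Re[d_i^*a_i]\big)=\sum_i g_i|d_i-a_i|^2-\sum_i g_i|a_i|^2. \tag{12}
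$$

The first sum on the right is nonnegative and vanishes at $d_i=a_i$. The second does not depend on $D$. Applying (12) to each term of (4) proves all the claims. ∎

### C. Proof of Proposition 2

Use Proposition 1 with $\phi_T=1$ and all other taps zero. Then $H_t=(A_T\cdots A_{t+1})P_t$, and the bracket is independent of $P_t$. By (6), $G_t=\mathbb E[P\mathcal L^{T-t}(I)P]$, so $\sum_tG_t=\mathbb E[PW_TP]$. Since $J$ is linear in $G$, (4) becomes (7). ∎

### D. Proof of Lemma 1

Under (a), $\|\mathcal L^m(I)\|=\|M^m\|^2$. The series converges by the root test and Gelfand's formula $\lim_m\|M^m\|^{1/m}=\rho(M)$.

Under (b), let $V=\overline P^{-1}$. As $V$ is diagonal and $P$ is a diagonal $0/1$ matrix, $(I-P)VP=0$. Therefore

$$
A^{\mathrm H}VA=V(I-P)+M^{\mathrm H}VPM. \tag{13}
$$

Now $\mathbb E[VP]=I$ and $P$ is independent of $M$, so $\mathcal L(V)=V-I+\mathbb E[M^{\mathrm H}M]$. Hence $(1-c)I\preceq V-\mathcal L(V)$. Apply $\mathcal L^m$ and sum over $0\le m<T$ to obtain

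$$
(1-c)W_T\preceq V-\mathcal L^T(V)\preceq V. \tag{14}
$$

The Hermitian matrices $W_T$ are increasing and bounded, so they converge.

In both cases, letting $T\to\infty$ in $W_{T+1}=I+\mathcal L(W_T)$ gives $W=I+\mathcal L(W)$. ∎

### E. Proof of Theorem 2

The terms of (11) from different branches are orthogonal for the same reason as those within a branch, so the branch powers add. Letting $T\to\infty$ in (7), by Lemma 1 and the linearity of $J$ in $G$, gives (8). Applying (12) to each branch gives (9). Finally, $W\succeq I$ implies $G\succeq\overline P\succ0$ in each branch, so every $g_i$ in (12) is positive and the minimizer is unique. ∎
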